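\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{A Short Proof of the Similarity Distance Formula\\ for Cycles on Y-trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the candidates in a ranking are the vertices of a positively
weighted Y-tree, and that swapping two of them costs their distance in the tree.
Farnoud, Su, Puleo and Milenkovic determined the minimum cost of writing a single
cycle as a product of such swaps. We give a short, self-contained proof of their
theorem. The lower bound comes from the tree edges that some element crosses more
than once. The upper bound comes from deleting vertices from the cycle one at a
time, and it yields a linear-time algorithm. The same arguments extend their
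linear-time $4/3$-approximation for arbitrary permutations from Y-trees to
subdivided stars with any number of branches.

\medskip\noindent\textbf{Keywords:} Permutations, weighted transpositions, tree
metrics, displacement
\end{abstract}

\section{Introduction}

Comparing or aggregating rankings requires a measure of how far apart two
rankings are. The Cayley distance counts the swaps needed to turn one into the
other, and so treats all swaps alike. When some candidates resemble each other,
as do politicians of one party or genes of one family, it is natural to charge
less for exchanging them. One way to do this is to place the candidates on a
weighted tree and to price each swap by tree distance. The cheapest way to
convert one ranking into another then defines a \emph{similarity distance}.

This distance is at least half of the total displacement of the elements. On a
path the two quantities agree, as shown by Farnoud and Milenkovic~\cite{FM} and,
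for unit edge weights, by Petersen and Tenner~\cite{PT}. On other trees equality
can fail, even for a cycle of length three~\cite{FMT}. Farnoud, Su, Puleo and
Milenkovic~\cite{FSPM} found the exact gap for a single cycle on a Y-tree, that
is, on three paths joined at a central vertex. The gap is zero if the cycle is
\emph{balanced}, meaning that it passes between any two branches equally often in
both directions. Otherwise, the gap is the distance from the center to the
nearest vertex of the cycle.

The proof in~\cite{FSPM}, which is the only one we know of, goes through ten
lemmas. Its hardest part is the lower bound (Lemmas 7--10 there). An optimal
sorting is first rearranged into a special form, and a potential function is then
shown to be monotone by examining the possible placements of each transposition.
The upper bound uses three constructions, each of which ends with an appeal to
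the result for paths.

The proof given here has three lemmas and assumes no earlier result. Its main new
step is the following observation: in \emph{every} decomposition of an unbalanced
permutation, the edges that some element crosses more than once connect the
center to the support. This replaces the rearrangement, the potential function
and the case analysis. For the upper bound, one induction covers all cycles,
including those that lie on paths.

Several ingredients are borrowed. Following the individual elements to obtain the
half-displacement bound is standard, both for weighted
transpositions~\cite{FM,FMT} and in token swapping~\cite{Miltzow}; moves in
excess of such a bound are counted in~\cite{Biniaz} for a different cost model.
Our deletion step adapts to trees the rule of Petersen and Tenner~\cite{PT}, who
remove the largest element by the cheaper of a left and a right multiplication.
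Identity~\eqref{eq:star} is the classical way to realize a cycle by
transpositions with a common element; see~\cite{AK}. The fact that a balanced
cycle must double back between two branches, and the estimate behind the ratio
$4/3$, are from~\cite{FSPM}.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:cycle} proves the
formula and derives the algorithm for a single cycle. Section~\ref{sec:general}
treats permutations with several cycles, and Section~\ref{sec:end} concludes.

\section{Mathematical Preliminaries}\label{sec:pre}

Permutations act on $[n]=\{1,\dots,n\}$ and are multiplied from right to left, so
that $(\pi\sigma)(v)=\pi(\sigma(v))$. The \emph{support} $\supp(\pi)$ consists of
the elements moved by $\pi$, and $|\pi|$ is its size. The \emph{arcs} of $\pi$
are the pairs $v\to\pi(v)$ with $v\in\supp(\pi)$. For $m\ge2$, the \emph{cycle}
$(v_1\,\cdots\,v_m)$ has the arcs $v_1\to v_2\to\dots\to v_m\to v_1$. The
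\emph{neighbors} of a vertex of a cycle always mean its predecessor and its
successor in that cycle.

Let $G$ be a tree on $[n]$ with positive edge weights, and let $\varphi(a,b)$ be
the weight of the path from $a$ to $b$. The transposition $(a\,b)$ costs
$\varphi(a,b)$. A \emph{decomposition} of $\pi$ is a sequence
$T=(\tau_1,\dots,\tau_k)$ of transpositions with $\pi=\tau_1\cdots\tau_k$, and
its cost $\wt(T)$ is the sum of the costs of its terms. We write $\delta(\pi)$
for the minimum cost of a decomposition. The similarity distance between rankings
$\pi$ and $\sigma$ is $\delta(\pi^{-1}\sigma)$. The \emph{displacement} of $\pi$
is
\[
D(\pi)=\sum_{v\in[n]}\varphi(v,\pi(v)).
\]

Throughout, $G$ is a \emph{metric-star}: exactly one vertex $c$, the
\emph{central vertex}, has degree at least three. The \emph{branches}
$B_1,B_2,\dots$ are the vertex sets of the components of $G-c$, and $G$ is a
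\emph{Y-tree} if there are three of them. The \emph{depth} of a vertex is
$h(v)=\varphi(c,v)$. Distinct vertices of one branch have distinct depths, and
\begin{equation}\label{eq:through}
\varphi(a,b)=h(a)+h(b)\quad\text{unless $a$ and $b$ lie in the same branch.}
\end{equation}
For $\pi$ other than the identity, put
\[
\rho(\pi)=\min_{v\in\supp(\pi)}h(v),
\]
so that $\rho(\pi)=0$ exactly when $c\in\supp(\pi)$. For $i\ne j$, let $l_{ij}$
count the arcs of $\pi$ from $B_i$ to $B_j$. The permutation is \emph{balanced}
if $l_{ij}=l_{ji}$ for all $i\ne j$, and \emph{unbalanced} otherwise.

\section{Similarity Distances for a Single Cycle}\label{sec:cycle}

We first bound $\delta$ from below for all permutations, and then match the bound
for cycles on Y-trees.

\subsection{The Lower Bound: Edges Crossed More Than Once}

\begin{lm}\label{lm:lower}
On any metric-star, every permutation $\pi$ satisfies
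$\delta(\pi)\ge\frac12D(\pi)$. If $\pi$ is unbalanced, then
\[
\delta(\pi)\ge\tfrac12D(\pi)+\rho(\pi).
\]
\end{lm}

\begin{proof}
Let $T=(\tau_1,\dots,\tau_k)$ be any decomposition of $\pi$. Put a token on every
vertex and perform $\tau_k,\dots,\tau_1$ in this order. To perform $(a\,b)$, the
tokens at $a$ and $b$ trade places by walking along the path between them, and
all other tokens stay put. The token that starts at $v$ ends at $\pi(v)$, and the
tokens walk a total distance of $2\wt(T)$.

Let $R$ be the set of edges of $G$ that some single token crosses more than once,
and let $r$ be their total weight. A walk from $v$ to $\pi(v)$ crosses each edge
of the path from $v$ to $\pi(v)$ an odd number of times, and each other edge an
even number of times. So if it crosses an edge more than once, it makes at least
two more crossings of that edge than the path does. Summing over the tokens gives
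\begin{equation}\label{eq:waste}
2\wt(T)\ge D(\pi)+2r,
\end{equation}
which proves the first claim.

Let $K$ be the set of vertices reachable from $c$ along edges of $R$, including
$c$ itself. If $K$ meets $\supp(\pi)$, then $r\ge\rho(\pi)$, and \eqref{eq:waste}
gives the second bound. It remains to show that if $K$ misses $\supp(\pi)$, then
$\pi$ is balanced.

Call the sets $A_i=B_i\setminus K$ \emph{tails}. A nonempty tail is attached to
the rest of $G$ by a single edge, and this edge is not in $R$. Hence
\begin{center}
\emph{a token that enters a tail never leaves it.}
\end{center}
A token that starts in $K$ must return to its starting vertex, so it never enters
a tail. These tokens therefore occupy all of $K$ after every transposition, and
no transposition has one end in $K$ and the other in a tail. Every other token
starts in a tail and changes tails at most once.

Consequently, for $i\ne j$, the number $l_{ij}$ of tokens that start in $A_i$ and
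end in $A_j$ equals the number of moves from $A_i$ to $A_j$. This is the number
of terms of $T$ with one end in $A_i$ and the other in $A_j$. The last count is
symmetric in $i$ and $j$, so $l_{ij}=l_{ji}$.
\end{proof}

\subsection{The Upper Bound: Deleting Vertices}

Let $v\ne c$ be a vertex of a cycle $\pi$. We call $v$
\begin{itemize}
\item a \emph{peak} if it has a neighbor in its own branch and is deeper than
every such neighbor;
\item a \emph{turn} if its neighbors lie in a common branch that does not contain
$v$.
\end{itemize}
To \emph{delete} $v$ is to replace the arcs $u\to v\to w$ by the arc $u\to w$.

\begin{lm}\label{lm:delete}
Let $\pi$ be a cycle on a metric-star with $|\pi|\ge3$, and let $\pi'$ be
obtained by deleting a peak or a turn $v$. Then $\pi=\pi'\tau$ or $\pi=\tau\pi'$
for a transposition $\tau$ of cost $\frac12D(\pi)-\frac12D(\pi')$. If $\pi$ is
balanced, so is $\pi'$. If $v$ is a peak, then $\rho(\pi')=\rho(\pi)$.
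\end{lm}

\begin{proof}
If $v$ is a peak, let $x$ be its deepest neighbor in its own branch. If $v$ is a
turn, let $x$ be its shallower neighbor. In both cases, $x$ lies on the path in
$G$ from $v$ to the other neighbor $y$. Hence
\[
D(\pi)-D(\pi')=\varphi(v,x)+\varphi(v,y)-\varphi(x,y)=2\varphi(v,x).
\]
If the arcs at $v$ are $u\to v\to w$, then $\pi=\pi'\,(u\,v)=(v\,w)\,\pi'$. Since
$x\in\{u,w\}$, we may take $\tau=(v\,x)$.

Deleting a peak merges $v$ into the shallower vertex $x$ of the same branch,
which changes neither $\rho$ nor any $l_{ij}$. Deleting a turn in $B_i$ whose
neighbors are in $B_j$ lowers both $l_{ij}$ and $l_{ji}$ by one and leaves the
other counts unchanged.
\end{proof}

\begin{lm}\label{lm:upper}
Let $\pi$ be a cycle on a metric-star $G$.
\begin{enumerate}
\item[(i)] We have $\delta(\pi)\le\frac12D(\pi)+\rho(\pi)$.
\item[(ii)] If $G$ is a Y-tree and $\pi$ is balanced, then
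$\delta(\pi)\le\frac12D(\pi)$.
\end{enumerate}
\end{lm}

\begin{proof}
We prove both parts by induction on $m=|\pi|$. A transposition costs half of its
displacement, so let $m\ge3$. If $\pi$ has a peak, both parts follow from
Lemma~\ref{lm:delete} and the induction hypothesis. Assume that it has none. Then
no arc has both ends in one branch, since a deepest vertex among the ends of all
such arcs would be a peak.

(i) Write $\pi=(v_1\,\cdots\,v_m)$ with $h(v_1)=\rho(\pi)$. Then
\begin{equation}\label{eq:star}
\pi=(c\,v_1)\,(c\,v_m)(c\,v_{m-1})\cdots(c\,v_2)\,(c\,v_1),
\end{equation}
where the two outer factors are omitted if $v_1=c$. This decomposition costs
$\sum_{i=1}^m h(v_i)+\rho(\pi)$, and $\sum_{i=1}^m h(v_i)=\frac12D(\pi)$ by
\eqref{eq:through}.

(ii) If $c\in\supp(\pi)$, this is part (i). Otherwise, every arc changes the
branch index by $+1$ or by $-1$ modulo $3$. Both signs occur because $\pi$ is
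balanced, so some two consecutive arcs have opposite signs. The vertex between
them is a turn. Delete it, and apply Lemma~\ref{lm:delete} and the induction
hypothesis.
\end{proof}

Together, the two bounds give the main theorem of~\cite{FSPM}.

\begin{thm}[Farnoud, Su, Puleo and Milenkovic]\label{thm:main}
Let $\varphi$ be the metric of a Y-tree with positive edge weights and central
vertex $c$, and let $\pi$ be a cycle. Then
\[
\delta(\pi)=
\begin{cases}
\frac12D(\pi)+\min\limits_{v\in\supp(\pi)}\varphi(c,v)
 &\text{if $\pi$ is unbalanced and $c\notin\supp(\pi)$,}\\[2mm]
\frac12D(\pi)&\text{otherwise.}
\end{cases}
\]
\end{thm}

\begin{proof}
If $\pi$ is balanced, Lemmas~\ref{lm:lower} and~\ref{lm:upper}(ii) give
$\delta(\pi)=\frac12D(\pi)$. If it is unbalanced, Lemmas~\ref{lm:lower}
and~\ref{lm:upper}(i) give $\delta(\pi)=\frac12D(\pi)+\rho(\pi)$, and
$\rho(\pi)=0$ when $c\in\supp(\pi)$.
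\end{proof}

The number of branches was used only to find a turn. The formula therefore holds
on every metric-star for cycles that are unbalanced or contain $c$.

For balanced cycles it can fail with four branches. Let $c=11$, let $h(v)=v$ for
$v\le10$, and take the branches $\{1,4,7\}$, $\{2,6,9\}$, $\{3,8\}$, $\{5,10\}$.
The cycle $\pi=(1\,2\,\cdots\,10)$ visits them in the order
$1,2,3,1,4,2,1,3,2,4$, so it is balanced. In a decomposition of cost
$\frac12D(\pi)$, every token follows its shortest path. The first transposition
performed, say $(a\,b)$ with $a<b$, thus has $a$ on the path from $b$ to
$\pi(b)$, and $b$ on the path from $a$ to $\pi(a)$. The first condition excludes
$b=c$. The second gives $h(b)\le a+1$, so $b=\pi(a)$. But any three consecutive
vertices of $\pi$ lie in three different branches, which contradicts the first
condition. Hence $\delta(\pi)>\frac12D(\pi)$.

\subsection{Computational Complexity}\label{sec:alg}

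For a cycle $\pi$ on a Y-tree, the proof of Lemma~\ref{lm:upper} amounts to the
following procedure.
\begin{enumerate}
\item Declare peaks \emph{eligible}. If $\pi$ is balanced and
$c\notin\supp(\pi)$, declare turns eligible as well.
\item While the current cycle has at least three vertices and one of them is
eligible, delete that vertex. Record the transposition of Lemma~\ref{lm:delete}
as a left or a right factor.
\item If a transposition remains, keep it. Otherwise, decompose the remaining
cycle by \eqref{eq:star}.
\item Output the left factors in the order recorded, then the result of Step~3,
then the right factors in reverse order.
\end{enumerate}
If turns are eligible, Step~2 ends with a transposition, and the output costs
$\frac12D(\pi)$. If they are not, the output costs at most
$\frac12D(\pi)+\rho(\pi)$. In both cases it is optimal, by
Theorem~\ref{thm:main}.

We count arithmetic operations on weights at unit cost. One traversal of $G$
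finds all depths and branch indices in $O(n)$ time. Store the cycle as a doubly
linked list, and keep a stack that initially holds all its vertices. In Step~2,
pop a vertex; if it is still present and is eligible, delete it and push its two
neighbors. These are the only vertices whose eligibility can change. There are at
most $3|\pi|$ pushes, and each test or deletion takes constant time. After the
traversal, the whole procedure therefore takes $O(|\pi|)$ time.

\section{General Permutations}\label{sec:general}

It is shown in~\cite[Section~4]{FSPM} that decomposing the cycles of a
permutation separately loses a factor of at most $4/3$ on a Y-tree. Since
Lemma~\ref{lm:upper}(i) allows any number of branches, the same estimate now
applies to all metric-stars.

\begin{cor}
Given a permutation $\pi$ on a metric-star with $n$ vertices, one can find a
decomposition of cost at most $\frac43\delta(\pi)$ in $O(n)$ time.
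\end{cor}

\begin{proof}
Compute the depths and branch indices once, and let $\kappa$ be one of the
disjoint cycles of $\pi$. If $\kappa$ meets at most two branches, then it lies in
a Y-shaped subtree, and it contains $c$ or is balanced. The procedure of
Section~\ref{sec:alg} decomposes it at cost $\frac12D(\kappa)$.

If $\kappa$ meets at least three branches, run the procedure with only peaks
eligible. As in Lemma~\ref{lm:upper}(i), the cost is at most
$\frac12D(\kappa)+\rho(\kappa)$. At least three arcs of $\kappa$ leave a branch,
and by \eqref{eq:through} each contributes at least $2\rho(\kappa)$ to
$D(\kappa)$. So $\rho(\kappa)\le\frac16D(\kappa)$, and the cost is at most
$\frac23D(\kappa)$.

Displacement is additive over disjoint cycles. The total cost is thus at most
$\frac23D(\pi)$, which is at most $\frac43\delta(\pi)$ by Lemma~\ref{lm:lower}.
Each cycle takes $O(|\kappa|)$ time.
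\end{proof}

\section{Conclusion}

The formula for a cycle on a Y-tree rests on two facts. An imbalance forces
repeated crossings along a whole path from the center to the support, and peaks
and turns can be deleted for exactly half of the displacement that they remove.
Both facts hold on every metric-star. Three branches are needed only to ensure
that a balanced cycle which avoids the center and has no peak has a turn. We have
not determined the exact distance for balanced cycles on larger stars, or for
general permutations on Y-trees.

\end{document}
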